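# A Spectral Gap for the Ideal Independence Sampler Suffices for Polynomial-Time Cut-Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut-Bayesian posterior cannot be sampled by ordinary Metropolis–Hastings because its density contains a normalizing constant that varies with the cut parameter. Existing finite-sample guarantees avoid this constant by assuming that the conditional posteriors are easy to sample. We remove that assumption. Consider the ideal chain that knows every normalizing constant and proposes cut parameters independently from the cut distribution, and suppose its spectral gap is at least a known $\gamma$. Suppose also that the log normalizing constants are bounded by a known $B$, and that an $e^{B}$-warm start is available for a fraction $\gamma$ of the cut parameters. We give an algorithm that evaluates no normalizing constant and samples the cut posterior to total variation error $\epsilon$ in a number of operations polynomial in $1/\gamma$, $B$ and $\log(1/\epsilon)$. This number has no other dependence on the dimension of either parameter, and every conditional posterior may be multimodal. The main step shows that polynomially many random cut parameters inherit the mixing of the whole family once they are joined by short excursions through fresh draws. Two likelihood-evaluation bounds complete the picture. The method can be exponentially faster than any form of direct sampling, and the theorem is false if independent proposals are replaced by arbitrary local ones.

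## 1 Introduction

In modular inference, the distribution of some parameters $\nu$ is fixed in advance, and the remaining parameters $\theta$ are inferred conditionally on them. This protects $\nu$ from a misspecified submodel (Liu et al., 2009; Plummer, 2015). The price is computational, since the resulting joint density involves the marginal likelihood $p_y(\mathbf y\mid\nu)$ at every value of $\nu$.

The usual remedy is *direct sampling*: draw $\nu$, then run a Markov chain on the conditional posterior of $\theta$. Mathews et al. (2024) instead pass one population of particles through a sequence of cut draws by sequential Monte Carlo (SMC). Building on Marion et al. (2023), they prove finite-sample bounds under three conditions:

- the particles start as exact draws from a conditional posterior;
- consecutive conditional posteriors are close in $\chi^2$ divergence;
- each mutation runs for a warm mixing time of its conditional posterior.

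The cost of the unbiased method of Jacob et al. (2020) is likewise governed by chains on the conditional posteriors.

Conditional posteriors can, however, be far from Gaussian, as Mathews et al. illustrate in their Appendix C. They can also be much harder to sample than the cut posterior itself. Two modes that are far apart at one value of $\nu$ may merge at another. A chain that moves $\nu$ can use this route, but it needs the unknown constants. This raises a basic question: if the cut posterior would be easy to sample with its normalizing constants known, is it easy without them?

We answer yes when the ideal chain proposes from the cut distribution, with or without linear tempering, under mild bounds on the constants and the initialization. We answer no for general local proposals. The positive result:

1. assumes no mixing, or even irreducibility, of the chain for any single conditional posterior;
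2. needs neither exact initial particles nor a $\chi^2$ bound;
3. uses no smoothness in $\nu$ and no covering of the space of cut parameters.

The closest method is that of Liu and Goudie (2022), who follow Liang et al. (2016) in estimating the constants on a preselected auxiliary set. Their guarantees are asymptotic and assume compact parameter spaces. Adjusting finitely many weights until a histogram is flat is an old idea (Berg and Neuhaus, 1992; Wang and Landau, 2001). Fort et al. (2014) study its efficiency in a three-state model, and Lelièvre and Minoukadeh (2011) treat a mean-field adaptive method with two conditional modes. Ge et al. (2018) estimate the constants of a temperature ladder one level at a time for mixture targets.

We use a histogram adjustment as a tool, and prove what we need about it. It does not settle the problem, because a grid of cut parameters has exponential size and a random subset can lose the spectral gap entirely. Our contribution is the reduction of an arbitrary family of conditional posteriors to polynomially many members (Theorem 2), and the sampler this yields (Theorem 1). To our knowledge, neither has appeared before. The excursions in the reduction are tempered transitions in the sense of Neal (1996).

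Section 2 presents the method and its guarantees. Section 3 applies them to a computer model with two steady states. Section 4 gives the two likelihood-evaluation bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Background, Method, and Concentration

### 2.1 Cut-Bayesian Posteriors

Let $\nu\in\mathcal V$ and $\theta\in\Theta$, where both spaces are standard Borel, and let $p$ be the cut distribution. Put
$$q_\nu(d\theta)=p_y(\mathbf y\mid\nu,\theta)\,p_\theta(d\theta\mid\nu),\qquad Z_\nu=q_\nu(\Theta)\in(0,\infty),\qquad \mu_\nu=q_\nu/Z_\nu .$$
The cut posterior is $\pi(d\nu,d\theta)=p(d\nu)\mu_\nu(d\theta)$.

For each $\nu$ we are given a $\mu_\nu$-reversible Markov kernel $K_\nu$. We write $K$ for the kernel that applies $K_\nu$ to $\theta$ and leaves $\nu$ fixed. All kernels are jointly measurable. For a finite measure $\eta$ and a sub-Markov kernel $M$, define
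$$\mathcal D_\eta(M,f)=\frac12\int\eta(dx)M(x,dx')\{f(x)-f(x')\}^2 .$$

### 2.2 Transfers and the Ideal Chain

A *transfer* from $\nu$ to $\nu'$ takes $\theta$ and either fails or returns a point $\theta'$ with a weight $w>0$. Its sub-probability kernel $T_{\nu\nu'}$ must satisfy, for all measurable $\varphi\ge0$,
$$\int q_\nu(d\theta)T_{\nu\nu'}(\theta;d\theta',dw)\,w\,\varphi(\theta,\theta',w)=\int q_{\nu'}(d\theta')T_{\nu'\nu}(\theta';d\theta,dw)\,\varphi(\theta,\theta',1/w).\tag{1}$$
We take $T_{\nu\nu}$ to be the identity with $w=1$. Equation (1) is the path-reversal identity behind annealed importance sampling (Crooks, 1998; Neal, 2001).

The simplest transfer is *reweighting*: $\theta'=\theta$ and $w=q_{\nu'}(\theta)/q_\nu(\theta)$, with failure if either density vanishes. A step of $K_\nu$ with weight one also satisfies (1). Applying (1) one factor at a time shows that it is preserved under composition, provided the weights are multiplied and the return trip reverses the order. In particular, *linear tempering*, which alternates reweighting and mutation along the segment from $\nu$ to $\nu'$, is a transfer.

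For any $c,c'>0$, equation (1) gives the following identity of measures in $(\theta,\theta')$:
$$\frac{q_\nu(d\theta)}{c}\int T_{\nu\nu'}(\theta;d\theta',dw)\min\Big\{1,\frac{wc}{c'}\Big\}=\frac{q_{\nu'}(d\theta')}{c'}\int T_{\nu'\nu}(\theta';d\theta,dw)\min\Big\{1,\frac{wc'}{c}\Big\}.\tag{2}$$
Define
$$A_{\nu\nu'}(\theta,d\theta')=\int T_{\nu\nu'}(\theta;d\theta',dw)\min\{1,wZ_\nu/Z_{\nu'}\},\qquad A\big((\nu,\theta),(d\nu',d\theta')\big)=p(d\nu')A_{\nu\nu'}(\theta,d\theta').$$

The *ideal chain* applies $K$ with probability $1/2$. Otherwise it proposes $\nu'\sim p$, transfers $\theta$, and accepts with probability $\min\{1,wZ_\nu/Z_{\nu'}\}$. It is $\pi$-reversible by (2). It cannot be run, because $Z$ is unknown.

**Assumption 1.** The ideal chain has spectral gap at least a known $\gamma\in(0,1/2]$. That is, for all $F\in L^2(\pi)$,
$$\gamma\operatorname{Var}_\pi F\le\tfrac12\mathcal D_\pi(K,F)+\tfrac12\mathcal D_\pi(A,F).$$

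**Assumption 2.** For a known $B\ge1$:

(a) $|\log Z_\nu|\le B$ for all $\nu$.

(b) There is a known set $U$ with $p(U)\ge\gamma$ such that, for $\nu\in U$, we can draw from a distribution $\lambda_\nu\le e^B\mu_\nu$.

Assumption 2 allows very poor starts. For example, if the log likelihood lies in $[-B/2,B/2]$, it holds with $U=\mathcal V$ and $\lambda_\nu$ equal to the prior.

An *operation* is a draw from $p$ or $\lambda_\nu$, a step of $K_\nu$, or a transfer.

### 2.3 The Bridged Method

Fix draws $\nu_1,\dots,\nu_S$, which we call the *pool*, and positive numbers $\hat Z_1,\dots,\hat Z_S$. A particle is a pair $(s,\theta)$, and we call $s$ its *label*. Below, each $\ell$ is drawn afresh and uniformly from $\{0,\dots,2S-1\}$.

A *bridge step* does nothing with probability $1/2$. Otherwise it chooses $j$ uniformly from $\{0,1,2\}$.

- If $j=0$, apply $K_{\nu_s}^\ell$ to $\theta$.
- If $j\in\{1,2\}$, draw fresh values $\nu'_1,\dots,\nu'_j\sim p$ and a uniform label $s'$. Transfer the particle along $\nu_s\to\nu_1'\to\dots\to\nu_j'\to\nu_{s'}$, applying $K^\ell$ at each fresh value. Let $w$ be the product of the transfer weights. Accept the endpoint with probability $\min\{1,w\hat Z_s/\hat Z_{s'}\}$. After a rejection or a failed transfer, stay at $(s,\theta)$.

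There is a single acceptance test, so the constants at the fresh values are never needed. A bridge step costs $O(S)$ operations.

Let $\hat\pi(s,d\theta)=S^{-1}\mu_{\nu_s}(d\theta)$, and set
$$u_s=\hat Z_s/Z_{\nu_s},\qquad \pi_u(s,d\theta)=\hat\pi(s,d\theta)/u_s .$$
The measure $\pi_u$ is not normalized. A bridge and its reversal are selected with the same probability. By (2) applied to the composed transfer, the bridge kernel $P_u$ is therefore $\pi_u$-reversible. It is unchanged when all the $\hat Z_s$ are multiplied by one constant.

The algorithm has integer parameters $S,N,t$.

1. Draw $\nu_1,\dots,\nu_S$ independently from $p$. Let $s_0$ be the first index with $\nu_{s_0}\in U$, and set every $\hat Z_s=1$. A *run* starts from $(s_0,\theta)$ with $\theta\sim\lambda_{\nu_{s_0}}$. It takes a number of bridge steps that is uniform on $\{t+1,\dots,2t\}$.
2. Repeat the following for at most $\lfloor3SB\rfloor+1$ rounds.
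   - Make $N$ independent runs, and let $N_s$ be the number that end with label $s$.
   - If $\min_sN_s\ge N/(32S)$, go to step 3.
   - Otherwise double $\hat Z_s$ for every $s$ with $N_s\ge N/S$.
3. Make $N$ new independent runs. For each $s$, let $\theta_s$ be the endpoint of the first run that ends with label $s$. Return $(\nu_s,\theta_s)_{s=1}^S$.

If any step cannot be completed, the remaining output is arbitrary. The draws $\nu_s$ are never selected or reweighted, so no feedback reaches them.

### 2.4 Guarantees

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, let $\epsilon\in(0,1/2)$, and put $\Lambda=B+\log\{1/(\gamma\epsilon)\}$. Set*

1. $S=\lceil C\Lambda/\gamma\rceil$,
2. $N=\lceil CS\Lambda\rceil$,
3. $t=\lceil CS\Lambda/\gamma^4\rceil$.

*Then the law of the output is within total variation distance $\epsilon$ of $\pi^{\otimes S}$. The algorithm uses $O(\Lambda^7\gamma^{-8})$ operations.*

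The proof is in Appendix B. It uses Assumption 2(a) only at the pool. If that bound fails on a set of $p$-measure $\delta_B$, the error increases by at most $S\delta_B$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $|g|\le1$, and $\epsilon,\delta\in(0,1/2)$. Put $\Lambda=B+\log\{1/(\gamma\epsilon\delta)\}$. Averaging $g$ over independent batches of the algorithm gives an estimator with*
$$\mathbb P\big(|\hat g-\mathbb E_\pi[g]|\le\epsilon\big)\ge1-\delta,$$
*using $O\big(\Lambda^7\gamma^{-8}+\Lambda^6\gamma^{-7}\epsilon^{-2}\log(1/\delta)\big)$ operations.*

*Proof.* By Hoeffding's inequality, $n=\lceil2\epsilon^{-2}\log(4/\delta)\rceil$ independent draws from $\pi$ give accuracy $\epsilon$ with probability at least $1-\delta/2$. Run $\lceil n/S\rceil$ batches, each with total variation error $\delta/(2n)$. ∎

The main ingredient is a weak Poincaré inequality, in the sense of Röckner and Wang (2001), for the random pool. It is proved in Appendix A.

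**Theorem 2.** *Suppose Assumption 1 holds and $\nu_1,\dots,\nu_S$ are independent draws from $p$. There is a function $\kappa\ge0$ of the pool, with $\mathbb E\kappa\le75\gamma^{-2}e^{-\gamma S/32}$, such that for all $u\in(0,\infty)^S$ and all bounded measurable $f\ge0$,*
$$\operatorname{Var}_{\hat\pi}f\le2^{14}\gamma^{-4}\big(\max_su_s\big)\,\mathcal D_{\pi_u}(P_u,f)+\kappa\|f\|_\infty^2 .\tag{3}$$

The fresh draws are essential for (3). Let $\mathcal V=\Theta$ be the circle, let $p$ and every $q_\nu$ be uniform, and let $K_\nu$ rotate by $\pm\nu$. Use reweighting transfers.

- The ideal chain has $\gamma\ge1/10$. Indeed, if $F_0(\theta)$ is the average of $F$ over $\nu$, then $\mathcal D_\pi(A,F)=\|F-F_0\|^2$ and $\operatorname{Var}F_0=\mathcal D_\pi(K,F_0)\le2\mathcal D_\pi(K,F)+4\|F-F_0\|^2$.
- The ideal chain restricted to any finite pool satisfies no inequality of the form (3) with $\kappa<1/8$. The function $(1+\cos k\theta)/2$ has variance $1/8$. By simultaneous Diophantine approximation, its Dirichlet form is arbitrarily small for suitable integers $k\ge1$.

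### 2.5 Relation to Conditional Mixing

Let $\bar a(\nu,\nu')=\int\mu_\nu(d\theta)A_{\nu\nu'}(\theta,\Theta)$ be the mean acceptance probability between two cut values. The following is a standard decomposition argument (Madras and Randall, 2002; Jerrum et al., 2004).

**Proposition 1.** *Let $\gamma_0,\gamma_1\in(0,1]$. Suppose every $K_\nu$ has spectral gap at least $\gamma_0$, and that for all $v\in L^2(p)$,*
$$\gamma_1\operatorname{Var}_pv\le\frac12\iint\bar a(\nu,\nu')\{v(\nu)-v(\nu')\}^2\,p(d\nu)p(d\nu').$$
*Then Assumption 1 holds with $\gamma=\gamma_0\gamma_1/8$.*

*Proof.* Let $v(\nu)=\int F(\nu,\theta)\mu_\nu(d\theta)$ and $V=\int(F-v)^2d\pi$. Then $V\le\mathcal D_\pi(K,F)/\gamma_0$. Also $\gamma_1\operatorname{Var}_pv\le\mathcal D_\pi(A,v)\le3\mathcal D_\pi(A,F)+3V$. Substitute both bounds in $\operatorname{Var}_\pi F=V+\operatorname{Var}_pv$. ∎

Suppose the transfer is reweighting and $\chi^2(\mu_{\nu'}\|\mu_\nu)\le\mathcal E-1$ for all pairs. With $W=d\mu_{\nu'}/d\mu_\nu$, Cauchy–Schwarz gives
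$$\bar a\ge\mathbb E_{\mu_\nu}\frac W{1+W}\ge\frac1{1+\mathcal E}.$$
Thus uniform, spectral-gap versions of the conditions of Mathews et al. imply Assumption 1, with $\gamma=\gamma_0/\{8(1+\mathcal E)\}$. The next section shows that Assumption 1 is much weaker.

## 3 A Computer Model with Two Steady States

Mathews et al. consider $\mathbf y\mid\theta\sim\mathcal N_d(\theta,\sigma^2I)$ with a Gaussian prior centered at a simulator output. Suppose instead that the simulator has two solution branches, $f_1(\nu)$ and $f_2(\nu)$, and that the prior gives each equal weight. After rescaling, the conditional posterior is
$$\mu_\nu=\sum_{j=1}^2\omega_j(\nu)\,\mathcal N_d(m_j(\nu),I).$$

We assume the following.

- The means are $m_j(\nu)=\phi_j(\xi(\nu))$, where $\xi(\nu)$ is uniform on $[0,1]$ under $p$.
- The curves $\phi_j$ are $\Delta$-Lipschitz with $\Delta\ge1$, and $\phi_1(\xi_0)=\phi_2(\xi_0)$ for some $\xi_0$.
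- The weights satisfy $\omega_j(\nu)\ge\omega>0$.

The dimension of $\nu$ is arbitrary, and the algorithm does not know $\xi$. Use reweighting transfers, and let $K_\nu$ be random-walk Metropolis with proposal $\mathcal N_d(\theta,I/d)$.

**Proposition 2.** *In this model, Assumption 1 holds with $\gamma=c\,\omega/(d\Delta^4)$ for a universal $c>0$. In contrast, if $r=\|m_1(\nu)-m_2(\nu)\|$, the spectral gap of $K_\nu$ is at most $12\omega^{-1}e^{-r^2/32}$.*

*Proof.* First consider one branch, $\pi_j=p(d\nu)\mathcal N_d(m_j(\nu),I)$. On a Gaussian with identity covariance, this Metropolis chain has gap at least a universal constant times $1/d$ (Andrieu et al., 2024).

Split $[0,1]$ into $k=\lceil2\Delta\rceil$ equal intervals. If $\xi(\nu)$ and $\xi(\nu')$ lie in equal or adjacent intervals, the means are within distance one, so $\bar a(\nu,\nu')\ge1/2$. Join any two cut values through independent draws from the intervening intervals and apply Cauchy–Schwarz. This gives $\gamma_1=1/(2k^3)$. By Proposition 1, the ideal chain for $\pi_j$ has gap at least a universal constant times $1/(d\Delta^3)$.

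The flux of each Metropolis move is proportional to the smaller of two target densities. Since $\mu_\nu\ge\omega\mathcal N_d(m_j(\nu),I)$, the ideal Dirichlet form for $\pi$ is at least $\omega$ times that for $\pi_j$.

The branches are within distance one when $|\xi-\xi_0|\le1/(2\Delta)$. Hence $\min(\pi_1,\pi_2)$ has mass at least $1/(4\Delta)$, and
$$(\pi_1F-\pi_2F)^2\le8\Delta(\operatorname{Var}_{\pi_1}F+\operatorname{Var}_{\pi_2}F).$$
As $\pi\le\pi_1+\pi_2$, we obtain $\operatorname{Var}_\pi F\le9\Delta(\operatorname{Var}_{\pi_1}F+\operatorname{Var}_{\pi_2}F)$. The first claim follows.

For the second claim, consider the hyperplane bisecting the two means. A crossing requires either a start within $r/4$ of it or a proposed displacement exceeding $r/4$ in the normal direction. At stationarity this has probability at most $3e^{-r^2/32}$. Each side has mass at least $\omega/2$. Testing the Poincaré inequality on the indicator of one side gives the bound. ∎

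For a concrete case, take $\mathbf y=0$, both variances equal to $2$, and $f_1=-f_2=2\Delta\xi e_1$. Then $\omega=1/2$, and Assumption 2 holds with $\lambda_\nu=\mathcal N_d(0,I/2)$ and $B=O(d+\Delta^2)$. Theorem 1 gives a cost polynomial in $d$ and $\Delta$. For half of the cut draws, the conditional chain has relaxation time at least $e^{\Delta^2/32}/24$.

## 4 Likelihood-Evaluation Bounds

Section 3 concerns one particular kernel. The next result shows that no choice of kernel can rescue direct sampling in general. Both propositions in this section are proved in Appendix C.

**Proposition 3.** *For each $d\ge4$ there is a family of finite models, indexed by $x\in\{0,1\}^d$, that satisfies Assumptions 1 and 2 with $\gamma=1/(96d^3)$ and $B=2$. Each operation uses at most two likelihood evaluations. For every $\nu$, any algorithm that makes at most $Q$ evaluations, all at that $\nu$, has total variation error at least $1/4-(Q+1)2^{1-d/2}$ from $\mu_\nu$ for some $x$.*

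Thus every single conditional posterior is exponentially hard to sample in isolation, while Theorem 1 samples the cut posterior in polynomial time.

One might hope to replace the proposal $\nu'\sim p$ by any $p$-reversible kernel $R(\nu,d\nu')$. Call the resulting chain the *ideal $R$-chain*, and let $\gamma_R$ be its gap. Suppose $R(\nu,\cdot)\le\bar r\,p$ away from $\nu$, where $\bar r\ge1$. Comparing Dirichlet forms shows that Assumption 1 holds with $\gamma=\min\{\gamma_R/\bar r,1/2\}$. The cost in Theorem 1 is then polynomial in $\bar r$, and some power of $\bar r$ is unavoidable.

**Proposition 4.** *For each $m\ge4$ there are a family of finite models, a common proposal $R$ with $\bar r\le(m+1)2^m$, and a function $0\le g\le1$, with the following properties.*

1. *Every ideal $R$-chain has gap at least $\gamma_R=1/\{48(m+1)^2\}$.*
2. *Assumption 2 holds with $B=m+1$ and with $\gamma_R$ in place of $\gamma$.*
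3. *No algorithm making at most $2^{m/2}/4$ likelihood evaluations estimates $\mathbb E_\pi[g]$ to within $1/\{10(m+1)\}$ with probability at least $2/3$ on every model.*

## 5 Conclusion and Discussion

Under Assumption 2, not knowing the normalizing constants of a cut posterior costs only a polynomial factor, relative to the ideal chain that proposes from the cut distribution. Sharing work among cut draws therefore does more than shorten burn-in. It can make tractable a problem in which no conditional posterior is tractable alone.

The result has three limitations. The exponents and constants are large and have not been optimized, so direct sampling has a better bound when the conditional chains mix well. The algorithm needs valid values of $\gamma$ and $B$, and it does not diagnose their failure. Finally, $\gamma$, $B$ and the cost of one operation may themselves depend on dimension.

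The optimal power of $1/\gamma$ remains open. So does the question of which local proposals, beyond those with bounded density, can be emulated efficiently.

## Appendix A. Proof of Theorem 2

Write $a_{\nu'}(\nu,\theta)=A_{\nu\nu'}(\theta,\Theta)$, and let $a=\int a_{\nu'}\,p(d\nu')$ be the ideal acceptance probability. Define
$$G=\frac1S\sum_{\ell=0}^{S-1}K^\ell,\qquad \bar G=\frac1{2S}\sum_{\ell=0}^{2S-1}K^\ell .$$

### A.1 Almost every state can leave its cut value

The acceptance probability may be tiny on a large set. We first show that its average along a short conditional run is rarely small.

**Lemma 1.** *Under Assumption 1, $\pi(Ga<\gamma/4)\le\frac43e^{-\gamma S/4}$.*

*Proof.* We claim that for every nonnegative $F\in L^2(\pi)$,
$$\mathcal D_\pi(K,F)+\int aF^2\,d\pi\ge\gamma\int F^2\,d\pi.\tag{4}$$
Identify $\mathcal V$ with a Borel subset of the line and split it at a median of $p$. This gives two sets of mass at most $1/2$ and a single point. Since $K$ fixes $\nu$, both sides of (4) add over the pieces. We may therefore suppose that $F$ is supported on one piece.

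If that piece has mass at most $1/2$, Cauchy–Schwarz gives $\operatorname{Var}_\pi F\ge\frac12\int F^2d\pi$. Also
$$\mathcal D_\pi(A,F)=\int aF^2d\pi-\langle F,AF\rangle\le\int aF^2d\pi,$$
so (4) follows from Assumption 1. Otherwise the piece is a point of mass greater than $1/2$. There $a\ge1/2\ge\gamma$, because $T_{\nu\nu}$ is the identity. This proves (4).

Let $\psi=(1+a)^{-1/2}$, viewed also as a multiplication operator. For $\varphi\ge0$, inequality (4) with $F=\psi\varphi$ gives
$$\langle\varphi,\psi K\psi\varphi\rangle\le\int\frac{1+a-\gamma}{1+a}\,\varphi^2\,d\pi\le(1-\gamma/2)\|\varphi\|^2 .$$
The operator $\psi K\psi$ is self-adjoint and preserves positivity. Its norm is therefore at most $1-\gamma/2$.

Let $z_0,z_1,\dots$ be a $K$-chain started from $\pi$. By conditional Jensen and the inequality $e^{-a}\le(1+a)^{-1}$,
$$\mathbb E\,e^{-S\,Ga(z_0)}\le\mathbb E\prod_{\ell=0}^{S-1}\frac1{1+a(z_\ell)}=\langle\psi,(\psi K\psi)^{S-1}\psi\rangle\le\frac43e^{-\gamma S/2}.$$
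Markov's inequality completes the proof. ∎

### A.2 Almost every state can reach the pool

We use $z$ for points of $\mathcal V\times\Theta$ and $x$ for points of $\{1,\dots,S\}\times\Theta$. The kernels $K$ and $A$ and the function $a$ act at $x=(s,\theta)$ as they do at $(\nu_s,\theta)$, with $K$ preserving the label. Define a sub-Markov kernel into the pool by
$$\hat A\big((\nu,\theta),(s,d\theta')\big)=S^{-1}A_{\nu\nu_s}(\theta,d\theta').$$
By (2),
$$\pi(dz)\hat A(z,dx)=\hat\pi(dx)A(x,dz).\tag{5}$$

Put $H=G\hat A$, $h=H1$ and $\beta=\gamma/8$, and set
$$b=\pi(h<\beta),\qquad \hat b=\hat\pi(Ga<\beta).$$
For fixed $z$, the value $h(z)=S^{-1}\sum_sGa_{\nu_s}(z)$ is an average of independent $[0,1]$-valued variables with mean $Ga(z)$. If $Ga(z)\ge\gamma/4$, Chernoff's bound gives $\mathbb P(h(z)<\beta)\le e^{-\gamma S/32}$. Also $\mathbb E\hat b=\pi(Ga<\beta)$, since each $\nu_s$ has law $p$. Lemma 1 and Fubini's theorem yield
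$$\mathbb Eb\le3e^{-\gamma S/32},\qquad\mathbb E\hat b\le3e^{-\gamma S/32}.\tag{6}$$

Only a set of small measure is excluded. No union bound over states or test functions is taken, which is why no dimension enters.

### A.3 Comparison of Dirichlet forms

The rest of the argument holds for every fixed pool. By homogeneity, assume $0\le f\le1$. Define
$$D_0=\mathcal D_{\hat\pi}(\bar G,f),\qquad D_1=\mathcal D_{\hat\pi}(A\bar G\hat A,f),\qquad D_2=\mathcal D_{\hat\pi}(A\bar GA\bar G\hat A,f),$$
and let $D=D_0+D_1+D_2$.

**Step 1: bridges dominate these forms.** Consider a bridge from $s$ to $s'$. Multiply each transfer weight by the normalizing constant at its origin and divide by that at its destination. Call the results $\bar w_i$. The constants at the fresh values cancel, so $w\hat Z_s/\hat Z_{s'}=(u_s/u_{s'})\prod_i\bar w_i$. Hence
$$\frac1{u_s}\min\Big\{1,\frac{w\hat Z_s}{\hat Z_{s'}}\Big\}\ge\frac{\min\{1,\prod_i\bar w_i\}}{\max u}\ge\frac{\prod_i\min\{1,\bar w_i\}}{\max u}.$$
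The factors $\min\{1,\bar w_i\}$ are the acceptance probabilities in $A$ and $\hat A$. The move $j=0$ contributes at least $D_0/\max u$. Each value of $j$ is chosen with probability $1/6$, so
$$D\le6(\max u)\,\mathcal D_{\pi_u}(P_u,f).\tag{7}$$

**Step 2: extend $f$ to all cut values.** Let $F=Hf/h$, with $F=0$ where $h=0$. Then $0\le F\le1$. For $M\in\{I,K,A\}$, put
$$J_M=\frac12\int\pi(dz)M(z,dz')H(z,dx)H(z',dx')\{f(x)-f(x')\}^2 .$$
By (5) and the reversibility of $G$, we have $\pi(dz)H(z,dx)=\hat\pi(dx)(AG)(x,dz)$. Therefore $J_M=\mathcal D_{\hat\pi}(AGMG\hat A,f)$.

Each of $G$, $GG$ and $GKG$ is a combination of $K^0,\dots,K^{2S-1}$ with coefficients in $[0,1/S]$. Each is thus at most $2\bar G$ as a kernel, and
$$J_I\le2D_1,\qquad J_K\le2D_1,\qquad J_A\le4D_2 .$$

When $h(z),h(z')\ge\beta$, Jensen's inequality gives
$$\{F(z)-F(z')\}^2\le\beta^{-2}\iint H(z,dx)H(z',dx')\{f(x)-f(x')\}^2 .$$
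The remaining pairs have mass at most $2b$ under the symmetric measure $\pi(dz)M(z,dz')$. So $\mathcal D_\pi(M,F)\le\beta^{-2}J_M+b$, and Assumption 1 gives
$$\operatorname{Var}_\pi F\le\gamma^{-1}(2\beta^{-2}D+b).\tag{8}$$

**Step 3: return to the pool.** Let $c=\pi F$. By (5), $\pi H=\pi\hat A=a\hat\pi$. Where $h(z)\ge\beta$, use the identity
$$\int H(z,dx)\{f(x)-c\}^2=h(z)\{F(z)-c\}^2+\frac1{2h(z)}\iint H(z,dx)H(z,dx')\{f(x)-f(x')\}^2 .$$
Elsewhere the left side is at most one. Integrating over $\pi$ gives
$$\int a(f-c)^2\,d\hat\pi\le\operatorname{Var}_\pi F+2\beta^{-1}D_1+b.\tag{9}$$

Next, use $\{f(x)-c\}^2\le2\{f(x)-f(x')\}^2+2\{f(x')-c\}^2$, together with $a\le1$ and $G\le2\bar G$:
$$\int(Ga)(f-c)^2\,d\hat\pi=\int\hat\pi(dx)G(x,dx')a(x')\{f(x)-c\}^2\le8D_0+2\int a(f-c)^2\,d\hat\pi.\tag{10}$$
Finally,
$$\operatorname{Var}_{\hat\pi}f\le\beta^{-1}\int(Ga)(f-c)^2\,d\hat\pi+\hat b .$$

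Substituting (8)–(10), and using $\gamma\le1/2$ and $\beta=\gamma/8$, we obtain
$$\operatorname{Var}_{\hat\pi}f\le5\gamma^{-1}\beta^{-3}D+3\gamma^{-1}\beta^{-1}b+\hat b=2560\,\gamma^{-4}D+24\gamma^{-2}b+\hat b .$$
Set $\kappa=24\gamma^{-2}b+\hat b$. Then (7) gives (3), and (6) gives the bound on $\mathbb E\kappa$. ∎

## Appendix B. Proof of Theorem 1

Put $\Gamma=2^{14}\gamma^{-4}$ and $W=Se^B$. The logarithms of $S$, $N$, $W$, $1/\gamma$ and the number of rounds are all $O(\Lambda+\log C)$. Call a quantity *negligible* if it is at most $C^{O(1)}e^{O(\Lambda)}e^{-cC\Lambda}$, where $c>0$ and the implied constants are universal. For large $C$, a fixed number of negligible terms sum to less than $\epsilon$.

Call the pool *good* if it meets $U$ and $\kappa\le e^{-\gamma S/64}$. By Theorem 2 and Markov's inequality, it fails to be good with probability at most $e^{-\gamma S}+75\gamma^{-2}e^{-\gamma S/64}$, which is negligible. Condition on a good pool.

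In the analysis, rescale all the $\hat Z_s$ by one fixed constant so that initially $\max_su_s=1$. By Assumption 2(a), initially
$$\max_su_s=1,\qquad\min_su_s\ge e^{-2B}.\tag{11}$$
We will show that (11) persists.

### B.1 What a run reveals

Fix $u$ satisfying (11). Write $P=P_u$ and $\mathcal D(f)=\mathcal D_{\pi_u}(P,f)$, and take inner products in $L^2(\pi_u)$. Let $\varrho_k$ be the density of the particle after $k$ steps, relative to $\pi_u$. Since $\pi_u\ge\hat\pi$, Assumption 2(b) gives $\varrho_0\le W$. By reversibility, $\varrho_{k+1}=P\varrho_k\le W$.

Because $P$ holds with probability at least $1/2$, it is positive semidefinite. Hence
$$\langle f,(I-P^2)f\rangle\ge\mathcal D(f).\tag{12}$$

Let $r_s$ be $S$ times the probability that a run ends with label $s$.

**Lemma 2.** *For a good pool, $u$ satisfying (11), and large $C$, all labels $s,s'$ satisfy*
$$\big|\sqrt{r_su_s}-\sqrt{r_{s'}u_{s'}}\big|\le1/16 .$$

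*Proof.* Put $E_k=\int\varrho_k\log\varrho_k\,d\pi_u$. The mass of $\pi_u$ is at most $e^{2B}$, so $-2B\le E_k\le\log W$.

We use an entropy dissipation argument of Miclo (1997). Apply the inequality $y\log(y/y')-y+y'\ge(\sqrt y-\sqrt{y'})^2$ with $y=\varrho_k(x')$ and $y'=P\varrho_k(x)$. Integrating against $\pi_u(dx)P(x,dx')$ and using (12) gives
$$E_k-E_{k+1}\ge\int\pi_u(dx)\operatorname{Var}_{P(x,\cdot)}\sqrt{\varrho_k}=\langle\sqrt{\varrho_k},(I-P^2)\sqrt{\varrho_k}\rangle\ge\mathcal D(\sqrt{\varrho_k}).$$

The endpoint of a run has density $f^2=t^{-1}\sum_{k=t+1}^{2t}\varrho_k$. The map $\varrho\mapsto\mathcal D(\sqrt\varrho)$ is convex, so $\mathcal D(f)\le(3B+\log S)/t$. By (3), for large $C$,
$$\operatorname{Var}_{\hat\pi}f\le\frac{\Gamma(3B+\log S)}t+\kappa W\le\frac1{1024S}.$$

Now $r_su_s=\int f(s,\theta)^2\mu_{\nu_s}(d\theta)$. With $c=\hat\pi f$, the triangle inequality in $L^2(\mu_{\nu_s})$ gives
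$$|\sqrt{r_su_s}-c|\le(S\operatorname{Var}_{\hat\pi}f)^{1/2}\le1/32$$
for every $s$. ∎

### B.2 The adjustment rounds

Put $\hat r_s=SN_s/N$. Call a round *accurate* if, for every $s$,
$$\hat r_s<\tfrac1{32}\Rightarrow r_s\le\tfrac1{16},\qquad\hat r_s\ge\tfrac1{32}\Rightarrow r_s\ge\tfrac1{64},\qquad\hat r_s\ge1\Rightarrow r_s\ge\tfrac12 .$$
Given the past, each $N_s$ is binomial. By Chernoff's bounds, a round is inaccurate with probability at most $3Se^{-N/(192S)}$. The probability that any round is inaccurate is thus negligible. Suppose all rounds are accurate.

In a round that does not stop, some label $s'$ has $r_{s'}\le1/16$. Lemma 2 and $u_{s'}\le1$ then give $\sqrt{r_su_s}\le5/16$ for all $s$. A label that is doubled has $r_s\ge1/2$, and hence $u_s<1/2$. So (11) is preserved.

At least one label is doubled in each such round, because the $\hat r_s$ average to one. By (11), a label can be doubled at most $2B/\log2\le3B$ times. Step 2 therefore stops within the allowed number of rounds.

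In the stopping round, a label with $u_{s'}=1$ has $r_{s'}\ge1/64$. Lemma 2 gives $\sqrt{r_su_s}\ge1/16$ for all $s$, so $1/u_s\le256r_s$. Since $\sum_sr_s=S$, the total mass $|\pi_u|$ and the final weights satisfy
$$|\pi_u|\le256,\qquad1\le1/u_s\le256S.\tag{13}$$

### B.3 The output

Condition on the final weights. Let $\bar\pi=\pi_u/|\pi_u|$ and
$$V_k=\int(\varrho_k-1/|\pi_u|)^2\,d\pi_u=\min_c\int(\varrho_k-c)^2\,d\pi_u .$$
By (13) and (3),
$$V_k\le256S\operatorname{Var}_{\hat\pi}\varrho_k\le256S\{\Gamma\mathcal D(\varrho_k)+\kappa W^2\}.$$
By (12), $V_k-V_{k+1}\ge\mathcal D(\varrho_k)$. Since $V_0\le W$, iteration gives
$$V_k\le We^{-k/(256S\Gamma)}+256S\kappa W^2 ,$$
which is negligible for $k\ge t$.

By Cauchy–Schwarz and (13), the law after $k$ steps is within total variation distance $8\sqrt{V_k}$ of $\bar\pi$. The $N$ runs in step 3 can therefore be coupled with $N$ independent draws from $\bar\pi$, with negligible probability of any disagreement.

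Under $\bar\pi$, each label has probability at least $1/(256S)$. All labels thus appear except with probability $Se^{-N/(256S)}$, which is negligible. Given the labels, the selected points are independent with laws $\mu_{\nu_1},\dots,\mu_{\nu_S}$. Averaging over the pool proves the total variation bound.

There are $O(SB)$ rounds of $N$ runs. Each run has at most $2t$ steps, and each step costs $O(S)$ operations. The total is
$$O(S^2BNt)=O(S^4\Lambda^3\gamma^{-4})=O(\Lambda^7\gamma^{-8}).\qquad∎$$

## Appendix C. Proofs for Section 4

Both constructions use reweighting transfers. A likelihood evaluation returns the mass $q_\nu(\{\theta\})$ at a chosen pair $(\nu,\theta)$.

### C.1 Proof of Proposition 3

Let $\Theta$ be the tree of binary strings of length at most $d$, and let $p$ be uniform on $\{1,\dots,d\}$. For a hidden string $x\in\{0,1\}^d$, put
$$q_\nu=\delta_\emptyset+\delta_{x_{1:\nu-1}}+\delta_{x_{1:\nu}}+\delta_x .$$
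Let $K_\nu$ be the Metropolis kernel that proposes each tree neighbor with probability $1/3$ and otherwise stays. Since $Z_\nu=4$ and $\delta_\emptyset\le4\mu_\nu$, Assumption 2 holds with $B=2$.

The ideal chain has at most $4d$ states. A $K$-edge joins $(\nu,x_{1:\nu-1})$ to $(\nu,x_{1:\nu})$, and an $A$-edge joins any two states with the same $\theta$. These edges form a connected graph, and each has stationary flux at least $1/(12d^2)$ under the corresponding kernel. Cauchy–Schwarz along a path gives
$$\operatorname{Var}_\pi F\le\max_{z,z'}\{F(z)-F(z')\}^2\le48d^3\{\mathcal D_\pi(K,F)+\mathcal D_\pi(A,F)\}.$$
This is Assumption 1 with $\gamma=1/(96d^3)$.

For the lower bound, fix $\nu$ and let $x$ be uniform. If $\nu\le d/2$, reveal $x_{1:\nu}$ to the algorithm, and otherwise reveal nothing. Each support point that remains unknown contains at least $d/2-1$ unrevealed bits.

Run the algorithm against an oracle that reports only the known support points. Treat its output as one further query. Each query hits an unknown support point with probability at most $2^{1-d/2}$, and until the first hit this run agrees with the true one. The algorithm therefore outputs $x$ with probability at most $(Q+1)2^{1-d/2}$, whereas $\mu_\nu(\{x\})\ge1/4$. ∎

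### C.2 Proof of Proposition 4

**The models.** Let $n=2^m$ and $\Theta=\{1,\dots,2n\}$. Let $\mathcal V$ be the tree of binary strings of length at most $m$, with $p(\nu)=2^{-|\nu|}/(m+1)$. The proposal $R$ moves to the parent with probability $1/2$ and to each child with probability $1/4$, staying put when that vertex does not exist. It is $p$-reversible, with $\bar r\le(m+1)2^m$.

For a hidden map $\Phi:\Theta\to\{0,1\}^m$, put
$$q_\nu(\{\theta\})=\mathbf 1\{\nu\text{ is a prefix of }\Phi(\theta)\}.$$
The kernel $K_\nu$ proposes a uniform point and accepts it if it lies in the support. Call $\theta$ *marked* if $\theta\le n/2$. We use two classes of maps.

- In class 0, every leaf has two preimages.
- In class 1, half of the leaves have exactly one preimage, which is marked. The other leaves have three preimages, all unmarked.

In both classes, $2^{m-|\nu|}\le Z_\nu\le3\cdot2^{m-|\nu|}$ and $Z_\nu\le2n$. Assumption 2 holds with $B=m+1$, $U=\{\emptyset\}$ and $\lambda_\emptyset$ uniform.

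**The gap.** Identify a state with the pair $(j,\theta)$, where $j=|\nu|$. Its mass lies between $1/\{3n(m+1)\}$ and $1/\{n(m+1)\}$. The accepted $R$-moves between $(j,\theta)$ and $(j+1,\theta)$ have flux at least $1/\{12n(m+1)\}$. At $j=0$, the kernel $K$ draws $\theta$ uniformly, and each state has mass $1/\{2n(m+1)\}$.

Let $c$ be the average of $F(0,\cdot)$, and let $A^R$ be the sub-Markov kernel of accepted $R$-moves. Cauchy–Schwarz gives
$$\operatorname{Var}_\pi F\le\frac2n\sum_\theta\Big[\{F(0,\theta)-c\}^2+m\sum_{j<m}\{F(j+1,\theta)-F(j,\theta)\}^2\Big].$$
The right side is at most $4(m+1)\mathcal D_\pi(K,F)+24m(m+1)\mathcal D_\pi(A^R,F)$. The gap is therefore at least $1/\{48(m+1)^2\}$.

**The lower bound.** Let $g$ indicate that $|\nu|=m$ and $\theta$ is marked. Its cut expectation is $1/\{4(m+1)\}$ in class 0 and $1/\{2(m+1)\}$ in class 1. An estimator of the stated accuracy would identify the class.

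We use the standard birthday argument. Draw $\Phi$ uniformly from either class, and strengthen each evaluation so that it reveals $\Phi(\theta)$. We may assume that the $Q\le\sqrt n/4$ queried points are distinct.

Suppose the first $j$ answers are distinct. Given these answers, the unqueried points are exchangeable in class 0, and the unqueried unmarked points are exchangeable in class 1. A marked point in class 1 never shares its leaf. In either class, the next answer therefore repeats an earlier one with probability at most
$$\frac{2j}{3n/2-j}\le\frac{2j}n .$$
If it does not repeat, it is uniform over the unused leaves, by invariance under permutations of those leaves.

In each class, the transcript is thus within total variation distance $Q^2/n\le1/16$ of the transcript generated by distinct uniform answers. The two classes give transcripts within $1/8$ of each other. Success probability $2/3$ in both classes would require distance at least $1/3$. ∎

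## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34.

Berg, B. A. and Neuhaus, T. (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Physical Review Letters*, 68.

Crooks, G. E. (1998). Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics*, 90.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., and Stoltz, G. (2014). Efficiency of the Wang–Landau algorithm: a simple test case. arXiv:1310.6550.

Ge, R., Lee, H., and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

Jacob, P. E., O'Leary, J., and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82.

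Jerrum, M., Son, J.-B., Tetali, P., and Vigoda, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability*, 14.

Lelièvre, T. and Minoukadeh, K. (2011). Long-time convergence of an adaptive biasing force method: the bi-channel case. arXiv:1005.0206.

Liang, F., Jin, I. H., Song, Q., and Liu, J. S. (2016). An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants. *Journal of the American Statistical Association*, 111.

Liu, F., Bayarri, M. J., and Berger, J. O. (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. *Bayesian Analysis*, 4.

Liu, Y. and Goudie, R. J. B. (2022). Stochastic approximation cut algorithm for inference in modularized Bayesian models. *Statistics and Computing*, 32. arXiv:2006.01584.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability*, 12.

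Marion, J., Mathews, J., and Schmidler, S. C. (2023). Finite-sample complexity of sequential Monte Carlo estimators. *Annals of Statistics*, 51.

Mathews, J., Gopalan, G., Gattiker, J., Smith, S., and Francom, D. (2024). Sequential Monte Carlo for cut-Bayesian posterior computation. arXiv:2406.07555.

Miclo, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*.

Neal, R. M. (1996). Sampling from multimodal distributions using tempered transitions. *Statistics and Computing*, 6.

Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing*, 11.

Plummer, M. (2015). Cuts in Bayesian graphical models. *Statistics and Computing*, 25.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185.

Wang, F. and Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, 86.
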